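# Why a Noisy Similarity Test Beats the True Similarity in Hybrid Rehearsal

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid rehearsal, proposed by Deng et al. (2025) for continual learning (CL), trains an old task together with the new one when their gradients have a large enough cosine, and revisits it afterwards otherwise. The cosine is meant to estimate task similarity, and the existing analysis treats the resulting split as independent of the training data. We analyze the split that the algorithm computes, in the same overparameterized linear model with $p$ parameters. For large $p$, the test with threshold zero is nearly a fair coin, whatever the tasks are. Nevertheless, for tasks of equal norm that are distinct or noisy, it lowers forgetting and generalization error by an explicit amount of order $p^{-3/2}$. Exact knowledge of all ground truths is worth only $O(p^{-2})$. We also show that the best possible gain is the ground-state energy of a spin glass, and we bound how far the cosine test is from it. On long task sequences, the test lowers the limiting error by an amount that survives when the sample sizes grow in proportion to $p$.

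## 1. Introduction

A continual learner meets tasks one after another and must retain the earlier ones. Rehearsal supports this by supplying some data from old tasks along with each new task. Deng et al. (2025) showed that the arrangement of these data matters. In overparameterized linear regression, **concurrent rehearsal**, which fits everything jointly, is preferable for similar tasks. **Sequential rehearsal**, which fits the tasks one at a time, is preferable for dissimilar ones. Their **hybrid rehearsal** algorithm chooses between the two for each old task by thresholding the cosine between two gradients.

Two features of this algorithm fall outside their analysis. 1) *The test is noisy.* For gradients computed from $n$ and $m$ samples, the inner product has mean of order at most $nm$ and fluctuations of order $\sqrt{nmp}$. When $p\gg nm$, its sign says almost nothing about the tasks. 2) *The test reuses the training data.* The fluctuations that decide the split also drive the update. This raises the following question.

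*Question: What does the gradient test contribute to hybrid rehearsal, and would the learner do better if it were told the true task similarities instead?*

We show that in high dimension it would do worse. Our contributions are as follows.

(1) We characterize one round of training when the grouping and order of the tasks are chosen from their gradients (Theorem 5.1). The error term is non-asymptotic and uniform over all such rules and over the number of tasks.

(2) We compute the effect of the cosine test on forgetting and generalization error (Theorem 5.3). It has order $p^{-3/2}$. By comparison, concurrent rehearsal, sequential rehearsal and the best schedule of an oracle that knows the ground truths differ by $O(p^{-2})$.

(3) We determine the best rule to leading order (Theorem 5.4). For equidistant tasks, only the grouping matters, and a linear-time rule obtains a constant fraction of the optimal gain (Corollary 5.5). The advantage of the test also persists on infinite task sequences (Theorem 5.6).

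## 2. Related Work

**Empirical studies in CL.** Gradient inner products are widely used to detect interference (Lopez-Paz & Ranzato, 2017; Yu et al., 2020), and related scores are used to group tasks (Fifty et al., 2021). It is also known that these inner products appear in Taylor expansions of consecutive gradient steps (Nichol et al., 2018). Our expansion concerns training to convergence, and its main difficulty is that the schedule depends on the terms being expanded.

**Theoretical studies in CL.** Evron et al. (2022) and Lin et al. (2023) analyzed continual linear regression without memory. Rehearsal was studied by Banayeeanzade et al. (2025), Mahdaviyeh et al. (2026) and He et al. (2026). The closest work is Deng et al. (2025), whose model we adopt. Their formula for hybrid rehearsal averages over the data with the sets of similar and dissimilar tasks held fixed, so it does not contain the term found here.

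Two studies allow choices that depend on the data. Tsipory et al. (2025) analyze greedy orderings of jointly realizable tasks. Zheng et al. (2026) analyze score-based sample selection in an infinite-sample limit, where the fluctuations behind our results are absent. Karpel et al. (2026) and Karpel & Soudry (2026) quantify the benefit of shrinking updates by regularization or early stopping. We find that the gradient test is itself a weak form of shrinkage. To our knowledge, the error of hybrid rehearsal with a split computed from the training data has not been characterized before.

## 3. Problem Setting

**Data model.** Task $t\in[T]$ has a nonzero ground truth $w_t^*\in\mathbb R^p$. Its samples satisfy $y=x^\top w_t^*+z$, where $x\sim\mathcal N(0,I_p)$ and $z\sim\mathcal N(0,\sigma^2)$ are independent.

**Dataset and memory.** Round $t$ provides *blocks* $(X_h,Y_h)\in\mathbb R^{p\times n_h}\times\mathbb R^{n_h}$ for $h=0,\dots,K_t$. Block $0$ holds $n$ samples of task $t$, and $K_1=0$. For $t\ge2$, each other block holds $m_t=M/K_t$ samples of one earlier task, fixed in advance. We write $w^*_{(h)}$ for the ground truth of block $h$. Deng et al. (2025) take $K_t=t-1$, with one block per old task. As in their analysis, all samples, including memory samples, are drawn afresh in each round.

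**Performance metrics.** Let $w_0=0$, let $w_t$ be the model after round $t$, and let $\mathcal L_i(w)=\|w-w_i^*\|^2$. Forgetting and generalization error are
$$F_T=\frac1{T-1}\sum_{i=1}^{T-1}\mathbb E[\mathcal L_i(w_T)-\mathcal L_i(w_i)],\qquad G_T=\frac1T\sum_{i=1}^T\mathbb E\,\mathcal L_i(w_T).$$

**Notation.** Put $N=n+M$ and $\gamma=N/p$. Throughout, $\gamma\le c_0$ for a small absolute constant $c_0$, and all constants in $O(\cdot)$ are absolute. Let $\varphi$ be the standard normal density. Let $\mu_k$ be the mean norm of a standard Gaussian vector in $\mathbb R^k$, so that $\sqrt{2k/\pi}\le\mu_k\le\sqrt k$.

## 4. Gradient-Based Rules vs. Blind Rules

Fix a round that starts at $w=w_{t-1}$, and write $K=K_t$ and $m=m_t$. The residual and the negative gradient of block $h$ are
$$r_h=Y_h-X_h^\top w,\qquad g_h=X_hr_h .$$
Let $X$ and $r$ collect all blocks.

**Schedules.** A *schedule* is an ordered partition of the blocks into batches. The batches are trained to convergence in turn, so each moves the model to the nearest point that fits it exactly. We write $h\succeq k$ if block $h$ is trained with or after block $k$, and $h\sim k$ if they share a batch. A sum over $h\succeq k$ runs over ordered pairs of *distinct* blocks. A *split schedule* first trains block $0$ together with a set $S$ of memory blocks, and then trains the others one at a time.

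**Rules.** A *rule* chooses the schedule as a function of $(X^\top X,r)$, which determines every $\langle g_h,g_k\rangle$. It may also use all ground truths, all earlier rounds and independent randomness.

A rule is **blind** if it does not use $(X^\top X,r)$. Concurrent and sequential rehearsal are blind. So is an oracle that optimizes the grouping and order using the true tasks.

The **cosine rule** with threshold $\tau$ is Algorithm 1 of Deng et al. (2025). It uses the split schedule with $S=\{h\ge1:\cos(g_0,g_h)\ge\tau\}$ and revisits the other blocks in index order.

## 5. Main Results

### 5.1. Characterization of One Round

Fix a target $v\in\mathbb R^p$, such as a ground truth. Define
$$\rho_h^2=\|w^*_{(h)}-w\|^2+\sigma^2,\qquad s_h=\|w^*_{(h)}-v\|^2+\sigma^2,\qquad \kappa_h=\frac{\langle w^*_{(h)}-v,\;w^*_{(h)}-w\rangle+\sigma^2}{\rho_h^2},$$
and $B^2=\|w-v\|^2+\max_hs_h$. Almost surely $\rho_h>0$, because each update lies in the range of $X$, which almost surely misses any given nonzero vector. In this subsection, expectations are conditional on the earlier rounds and the ground truths.

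**Theorem 5.1.** *For blocks of any sizes with total $N$, and for every rule,*
$$\mathbb E\|w_t-v\|^2=(1-\gamma)\|w-v\|^2+\frac1p\sum_hn_hs_h-\Gamma+O(B^2\gamma^2),$$
*where the gain*
$$\Gamma=\frac2{p^2}\,\mathbb E\sum_{h\succeq k}\kappa_h\langle g_h,g_k\rangle$$
*satisfies $|\Gamma|=O(B^2\gamma^{3/2})$.*

Apart from the error term, only $\Gamma$ depends on the rule.

**Proposition 5.2.** *A blind rule has $\Gamma=O(B^2\gamma^2)$. The cosine rule has*
$$\Gamma=\Lambda_t\,\frac{\kappa_0\rho_0}{K}\sum_{h=1}^K\rho_h+O(B^2\gamma^2),\qquad \Lambda_t:=\frac{2\,\varphi(\tau\sqrt p)\,K_t\,\mu_n\,\mu_{m_t}}{p^{3/2}}.$$
*For $\tau=0$, each memory block is put in $S$ with probability $\frac12+O(\sqrt{nm/p})$, whatever the ground truths are.*

**Outline of Proof of Theorem 5.1.** A schedule turns the round into a block-triangular linear system. We first bound the triangular parts of the Gram matrix for all orders simultaneously, which justifies a first-order expansion for any rule. The expansion involves the residuals of the target $v$, which the rule does not observe. Two integrations by parts show that their conditional means, given what the rule observes, are close to $\kappa_hr_h$. Appendices A and B give the details, and Appendix C proves Proposition 5.2.

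### 5.2. Comparison Between the Cosine Rule and Blind Rules

**Two-task case.** For intuition, take one sample per block and put $c=\langle x_0,x_1\rangle/p$. Treat $\|x_0\|^2$ and $\|x_1\|^2$ as equal to $p$. To first order in $c$, both strategies give $x_1/p$ the coefficient $r_1-cr_0$. Sequential rehearsal gives $x_0/p$ the coefficient $r_0$, and concurrent rehearsal gives it $r_0-cr_1$.

The concurrent step is therefore shorter when $cr_0r_1>0$, that is, when the gradients are aligned. The test always selects the shorter step. This helps when $\kappa_0>0$, since a positive fraction of the current residual then comes from noise or from disagreement with the target.

**General case.** For Theorems 5.3 and 5.4 and Corollary 5.5, we assume
$$\|w_t^*\|^2+\sigma^2=1\ \text{ for all }t,\qquad T\gamma\le1. \tag{1}$$
The first condition requires equal norms and fixes the scale. Put $\beta_{ti}=\frac12\|w_t^*-w_i^*\|^2+\sigma^2$.

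**Theorem 5.3.** *Under (1), for every blind rule,*
$$F_T^{(\mathrm{blind})}-F_T^{(\cos)}=\frac1{T-1}\sum_{i=1}^{T-1}\sum_{t=i+1}^T\Lambda_t\beta_{ti}+O(T^{3/2}\gamma^2),$$
$$G_T^{(\mathrm{blind})}-G_T^{(\cos)}=\frac1T\sum_{i=1}^T\sum_{t=2}^T\Lambda_t\beta_{ti}+O(T^{3/2}\gamma^2).$$

Take $\tau=0$ and fix $T,n,M,\sigma$ and the task distances. Unless the tasks are identical and noiseless, both main terms are positive and of order $p^{-3/2}$. So for all large $p$, **the cosine rule strictly beats every blind rule on both metrics**, although each of its decisions tends to a fair coin flip. This includes very similar tasks, for which the cosine rule chooses sequential rehearsal about half of the time.

The required dimension is moderate. If $K_t=t-1$, $n\asymp M$, and the task distances are bounded below, then both main terms have order $T^{3/2}np^{-3/2}$. Hence $p\ge Cn^2$ suffices.

### 5.3. The Optimal Rule

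Let $\bar\beta_j=\frac1T\sum_i\beta_{ji}$, and let $\bar\beta_{(h)}$ be its value for the task of block $h$. Take independent random variables $c_h\sim\chi_{n_h}$ and $Z_{hk}=Z_{kh}\sim\mathcal N(0,1)$. Define the *advantage* of a rule as $G_T^{(\mathrm{blind})}-G_T^{(\mathrm{rule})}$, for any one blind rule.

**Theorem 5.4.** *Assume (1), and restrict round $t$ to a nonempty family $\mathcal S_t$ of schedules. The largest advantage of any rule is*
$$\frac2{p^{3/2}}\sum_{t=2}^T\mathbb E\max_{\succeq\,\in\,\mathcal S_t}\ \sum_{h\succeq k}\bar\beta_{(h)}c_hc_kZ_{hk}+O(T^{3/2}\gamma^2).$$
*The rule that maximizes $\sum_{h\succeq k}\bar\beta_{(h)}\langle g_h,g_k\rangle$ attains this value up to the same error.*

Suppose the tasks are equidistant, as in the orthonormal example and the simulations of Deng et al. (2025). Then all $\bar\beta_j$ equal a common $\beta$. The maximizing rule needs no knowledge of the tasks: it maximizes the sum of the squared norms of the batch gradients. Its value is the ground-state energy of the Sherrington–Kirkpatrick-type Hamiltonian $\sum_{h<k,\,h\sim k}c_hc_kZ_{hk}$.

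A cheaper choice is the **pooled rule**. It puts blocks $0,\dots,\lfloor K/2\rfloor$ in the first batch and adds every other block whose gradient has a nonnegative inner product with their summed gradient. It revisits the remaining blocks in index order.

**Corollary 5.5.** *Assume (1) and equidistant tasks. Let*
$$U=\sqrt{2/\pi}\;\beta\,p^{-3/2}\sum_{t=2}^TK_t\,\mu_{m_t}\mu_{N-m_t}.$$
*Up to $O(T^{3/2}\gamma^2)$, the advantage is*

1. *zero for every rule that trains the blocks one at a time, however it chooses the order;*
2. *at most $U$ for every rule using split schedules, and at most $2U$ for every rule;*
3. *at least $(\mu_n/\mu_N)\,U$ for the cosine rule with $\tau=0$, and equal to $U$ if $K_t=1$ for all $t\ge2$;*
4. *at least $U/4$ for the pooled rule.*

To leading order, the cosine rule is thus an asymptotically optimal split when $M/n\to0$, and is within a constant factor of every rule when $M=O(n)$. For a large memory with many blocks, it loses a factor of order $\sqrt{M/n}$, which pooling recovers.

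### 5.4. Long Task Sequences

**Theorem 5.6.** *Let $w_t^*=\bar w+v_t$, where the $v_t$ are independent and uniform on the sphere of radius $\sqrt V$, and let $s=V+\sigma^2>0$. Suppose that for all large $t$ the memory has $K$ blocks from $K$ distinct tasks, so that $\Lambda_t=\Lambda$ is constant. Average $G_T$ also over the tasks. As $T\to\infty$, every limit point of $G_T$ equals*
$$V+s+O(s\gamma)$$
*for any blind rule, and also without rehearsal. For the cosine rule, every limit point equals*
$$V+s-s\,\frac\Lambda\gamma\Big(1+O\big(\sqrt{V/(sK)}\big)\Big)+O(s\gamma).$$

For example, let $K=M=n$ and $\tau=0$. Then $\Lambda/\gamma=\mu_n/(\pi\sqrt p)$. If $n,p\to\infty$ with a small fixed ratio, the test removes a fraction $\frac1\pi\sqrt{n/p}+O(n/p)$ of the excess error $s$. A blind rule can remove only a fraction $O(n/p)$.

## 6. Implications on Practical CL

The results suggest three design choices.

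- **Test on the training data.** A test on held-out samples is a blind rule and forfeits the gain.
- **Keep the threshold near zero.** The gain is proportional to $e^{-p\tau^2/2}$.
- **Test small blocks.** The gain is proportional to $K\mu_m\asymp M/\sqrt m$. It is largest when each memory sample is tested separately, which requires no task labels.

These statements are proved for isotropic Gaussian features, fresh memory, small $\gamma$ and training to convergence. We have not tested them on neural networks. For tasks of unequal norm, $\kappa_0$ can be negative, and Proposition 5.2 then shows that the test can hurt. Our optimality statements compare schedules with one another, and tuned regularization can give larger improvements.

## 7. Conclusion

We analyzed hybrid rehearsal with the split that it computes from the data. In high dimension, its gradient test responds to chance alignments between samples and uses them to shorten the update. This effect is larger in order than anything that knowledge of task similarity provides. Extending the analysis to stored samples, whose residuals depend on earlier training, remains open.

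## References

- Banayeeanzade, M., Soltanolkotabi, M., and Rostami, M. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. *TMLR*, 2025.
- Charikar, M. and Wirth, A. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.
- Deng, J., Wu, Q., Ju, P., Lin, S., Liang, Y., and Shroff, N. Unlocking the power of rehearsal in continual learning: a theoretical perspective. *ICML*, 2025. arXiv:2506.00205.
- Evron, I., Moroshko, E., Ward, R., Srebro, N., and Soudry, D. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- Fernandez de la Vega, W. On the maximum cardinality of a consistent set of arcs in a random tournament. *J. Combin. Theory Ser. B*, 35, 1983.
- Fifty, C. et al. Efficiently identifying task groupings for multi-task learning. *NeurIPS*, 2021.
- He, J., Bai, L., and Yang, X. Understanding the role of rehearsal scale in continual learning under varying model capacities. arXiv:2602.20791, 2026.
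- Karpel, G., Moroshko, E., Levinstein, R., Meir, R., Soudry, D., and Evron, I. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.
- Karpel, G. and Soudry, D. Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804, 2026.
- Lin, S., Ju, P., Liang, Y., and Shroff, N. Theory on forgetting and generalization of continual learning. *ICML*, 2023.
- Lopez-Paz, D. and Ranzato, M. Gradient episodic memory for continual learning. *NeurIPS*, 2017.
- Mahdaviyeh, Y., Lucas, J., Ren, M., Tolias, A. S., Zemel, R., and Pitassi, T. Replay can provably increase forgetting. *CoLLAs*, PMLR 330, 2026.
- Nichol, A., Achiam, J., and Schulman, J. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
- Tsipory, M. et al. Are greedy task orderings better than random in continual linear regression? arXiv:2510.19941, 2025.
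- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Yu, T. et al. Gradient surgery for multi-task learning. *NeurIPS*, 2020.
- Zheng, C. X. et al. Data selection for continual learning: a theoretical analysis of sample scoring under task similarity. arXiv:2612.21719, 2026.

---

# Supplementary Materials

## A. Supporting Lemmas

In Appendices A–C we condition on the earlier rounds, the ground truths and the rule's own randomness. Put
$$d_h=w^*_{(h)}-w,\qquad q=Y-X^\top v,\qquad W=X^\top X/p-I .$$
We repeatedly use $\|d_h\|\le\rho_h\le\sqrt2B$ and $|\kappa_h|\rho_h\le\sqrt{s_h}\le B$.

For a square matrix $D$ and an ordered partition $\succeq$ of its indices, let $D^\succeq$ keep the entries with $i\ne j$ and $i\succeq j$, and set all others to zero. The first lemma uses dyadic splitting of an order, in the spirit of Fernandez de la Vega (1983).

**Lemma A.1.** *Let $d\ge N$, and let $D$ be a symmetric $N\times N$ random matrix of one of two types:*

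*(i) $D_{ij}=\langle\zeta_i,\zeta_j\rangle$, where all coordinates of $\zeta_1,\dots,\zeta_N\in\mathbb R^d$ are independent centered Gaussians of variance at most $1$;*

*(ii) the entries above the diagonal are independent centered Gaussians of variance at most $d$.*

*Then for $x\ge0$, with probability at least $1-2e^{-x}$,*
$$\max_\succeq\|D^\succeq\|\le C\big[\sqrt{Nd}+\log(2N)(\sqrt{dx}+x)\big].$$
*In particular, this maximum has $L^4$ norm $O(\sqrt{Nd})$.*

*Proof.* Let $\alpha,\alpha'$ be unit vectors with disjoint supports. In case (i), $\alpha^\top D\alpha'$ is a sum of $d$ independent products of independent centered Gaussians of variance at most $1$. In case (ii), it is Gaussian with variance at most $d$. By Bernstein's inequality or the Gaussian tail bound, $|\alpha^\top D\alpha'|\le C(\sqrt{dx}+x)$ except with probability $2e^{-x}$.

Let $\Delta_k$ be the largest norm of a submatrix whose row and column sets are disjoint and have size at most $k$. Put $\ell_k=k\log(eN/k)$, so that $k\le\ell_k\le N$. The choices of the two sets and of points in $1/4$-nets of their unit spheres number at most $e^{C\ell_k}$. Hence
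$$\Delta_k\le C(\sqrt{d\ell_k}+\sqrt{dx}+x)$$
except with probability $2e^{-x-\ell_k}$. Over $k=1,2,4,\dots$ with $k<N$, we have $\sum_k e^{-\ell_k}\le1$ and $\sum_k\sqrt{\ell_k}=O(\sqrt N)$.

For a total order, assign each pair of positions to the smallest dyadic interval containing both. The pairs assigned to intervals of length $2k$ form a direct sum of submatrices of norm at most $\Delta_k$. Thus $\|D^\succeq\|\le\sum_k\Delta_k$.

For an ordered partition, refine it to a total order with matrix $D'$. Then $D^\succeq$ is $D'$ plus a block-diagonal part of $D'^\top$, so its norm is at most $2\|D'\|$. Integrating the tail gives the moment bound. ∎

A schedule induces an ordered partition of the samples. Define
$$A=W^\succeq+\operatorname{diag}W,\qquad \varepsilon=\max_\succeq\|A\|.$$
The concurrent schedule shows that $\|W\|\le\varepsilon$. Apply Lemma A.1(i) with $d=p$, and use $\chi^2$ tails for the diagonal. Taking $x=8\log p$ and $c_0$ small gives
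$$\|\varepsilon\|_{L^4}=O(\sqrt\gamma),\qquad \mathbb P(\varepsilon>1/2)=O(p^{-8}). \tag{2}$$

The next lemma limits what a rule can learn about $q$.

**Lemma A.2.** *If sample $i$ is in block $h$ and has residual $r_i$, then*
$$\mathbb E\big(\mathbb E[q_i\mid X^\top X,r]-\kappa_hr_i\big)^2=O(B^2\gamma).$$

*Proof.* Write $z_i=\sigma\omega_{p+1}$, where $\omega=(x_i,\omega_{p+1})\sim\mathcal N(0,I_{p+1})$. Let $e=(d_h,\sigma)/\rho_h$, so that $r_i=\rho_h\langle e,\omega\rangle$. By the definition of $\kappa_h$,
$$q_i-\kappa_hr_i=\langle\phi,\omega\rangle\quad\text{with }\phi\perp e,\ \ \|\phi\|\le B.$$
Let $P'$ project onto the span of the vectors $(x_j,0)$, $j\neq i$. Let $P$ project onto their span together with $e$. The $\sigma$-field $\mathcal G$ generated by the other samples, $P\omega$ and $\|x_i\|^2$ determines $(X^\top X,r)$. By Jensen's inequality, it suffices to bound the second moment of
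$$\mathbb E[\langle\phi,\omega\rangle\mid\mathcal G]=\langle P\phi,\omega\rangle+\mathbb E[\langle\psi,\omega\rangle\mid\mathcal G],\qquad\psi=(I-P)\phi .$$

*First term.* Rotation invariance gives $\mathbb E\|P'a\|^2\le\gamma\|a\|^2$ for fixed $a$. Since $\phi\perp e$,
$$\|P\phi\|^2=\|P'\phi\|^2+\frac{\langle P'\phi,P'e\rangle^2}{1-\|P'e\|^2}.$$
This is at most $2\|P'\phi\|^2$ when $\|P'e\|^2\le\frac12$, an event that fails with probability at most $2\gamma$. So the first term has second moment $\mathbb E\|P\phi\|^2\le4\gamma B^2$.

*Second term.* Condition on the other samples. Let $P_1$ project onto the span of the range of $P$, the vector $\psi$ and the last coordinate axis. Then $Q=\|(I-P_1)\omega\|^2$ is $\chi^2_k$ with $k\ge p-N-1$ and is independent of $P_1\omega$. Moreover, $\|x_i\|^2-Q$ is a function of $P_1\omega$.

The derivative of $\|x_i\|^2$ along $\psi$ is $2\ell$, where $\ell=\langle\psi,\omega\rangle-\psi_{p+1}\omega_{p+1}$. This is also a function of $P_1\omega$, and $\mathbb E\ell^2\le B^2$. Let $f=f(P\omega,\|x_i\|^2)$ be smooth and compactly supported in its two arguments. Integrating by parts first along $\psi$ and then in $Q$ gives
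$$\mathbb E[\langle\psi,\omega\rangle f]=2\,\mathbb E[\ell\,\partial_2f]=\mathbb E\Big[\ell\Big(1-\frac{k-2}Q\Big)f\Big].$$
Since $\mathbb E(1-(k-2)/Q)^2=2/(k-4)$, the right side has absolute value at most $B\sqrt{2/(k-4)}\,\|f\|_{L^2}$. Such $f$ are dense in $L^2$, so the second term has second moment $O(B^2/p)$. ∎

Let $c_h=\|r_h\|/\rho_h\sim\chi_{n_h}$ and $\hat g_h=g_h/\|r_h\|$. If $\Pi$ projects onto a fixed subspace containing $d_h$, then $(I-\Pi)X_h$ is independent of $(\Pi X_h,r_h)$. Therefore
$$(I-\Pi)\hat g_h\sim\mathcal N(0,I-\Pi)\ \text{ independently of }(\Pi X_h,r_h),\qquad\|\Pi\hat g_h\|\le\|\Pi X_h\|_F. \tag{3}$$

For a matrix $D$ indexed by blocks, define
$$[D]=\max_\succeq\ \max_{|a_h|,|b_k|\le1}\Big|\sum_{h\succeq k}a_hb_kD_{hk}\Big|.$$

**Lemma A.3.** *Let $J_{hk}=\langle g_h,g_k\rangle/(\rho_h\rho_k)$.*

*(a) $\mathbb E\,[J]=O(p^2\gamma^{3/2})$.*

*(b) On an extension of the probability space, there are independent standard Gaussians $Z_{hk}=Z_{kh}$, independent of $(c_h)$, such that $J'_{hk}=\sqrt p\,c_hc_kZ_{hk}$ satisfies $\mathbb E\,[J-J']=O(N^2)$.*

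*Proof.* (a) Removing the diagonal blocks of $A$ leaves a matrix of norm at most $2\varepsilon$. Hence $[J]\le2p\varepsilon\sum_hc_h^2$. Since $\sum_hc_h^2\sim\chi^2_N$, the claim follows from (2).

(b) Let $e_h$ be a unit vector whose span contains $d_h$. Replace the $e_h$-coordinate of $\hat g_h$ by a fresh standard Gaussian, and call the result $\xi_h$. By (3), the $\xi_h$ are independent $\mathcal N(0,I_p)$ vectors, independent of $(c_h)$. Also
$$\hat g_h=\xi_h+\alpha_he_h,\qquad\mathbb E\alpha_h^2\le n_h+1.$$

Gram–Schmidt orthogonalization (Bartlett's decomposition) writes the Gram matrix of $\xi_0,\dots,\xi_K$ as $LL^\top$. Here $L$ is lower triangular with independent entries $L_{kk}\sim\chi_{p-k}$ and $L_{hk}=Z_{hk}\sim\mathcal N(0,1)$ for $h>k$. Let $\zeta_h$ be row $h$ of $L$ with its diagonal entry set to zero. For $h>k$,
$$\begin{aligned}D_{hk}:=\langle\hat g_h,\hat g_k\rangle-\sqrt pZ_{hk}={}&\langle\zeta_h,\zeta_k\rangle+Z_{hk}(L_{kk}-\sqrt p)\\&+\alpha_h\langle e_h,\xi_k\rangle+\alpha_k\langle e_k,\xi_h\rangle+\alpha_h\alpha_k\langle e_h,e_k\rangle .\end{aligned}$$
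Extend $D$ symmetrically. We claim that $\max_\succeq\|D^\succeq\|$ has $L^2$ norm $O(N)$.

For the first term, use Lemma A.1(i) with $d=K+1$. For the second, condition on the diagonal of $L$ and use Lemma A.1(ii) with $d=K+1+\max_k(L_{kk}-\sqrt p)^2$. Here $\mathbb Ed=O(N)$, because $\mathbb E(L_{kk}-\sqrt{p-k})^2\le2$ and $(\sqrt p-\sqrt{p-k})^2\le K$. By independence of the blocks, the last three terms have expected squared Frobenius norm $O(N^2)$, and deleting entries cannot increase that norm.

This proves the claim. Finally, $[J-J']\le\max_\succeq\|D^\succeq\|\sum_hc_h^2$, and Cauchy–Schwarz gives (b). ∎

## B. Proof of Theorem 5.1

Each batch adds a combination of its own columns, so $w_t=w+Xa/p$ for some $a\in\mathbb R^N$. Each batch is fitted exactly just after it is trained, which means
$$(I+A)a=r.$$
Let $u=v-w$ and $b=X^\top u$, so that $q=r-b$. Then
$$p\big(\|w_t-v\|^2-\|u\|^2\big)=a^\top(I+W)a-2a^\top b .$$
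Define the remainder $\mathcal R$ by
$$p\big(\|w_t-v\|^2-\|u\|^2\big)=\|q\|^2-\|b\|^2+r^\top Wr-2q^\top Ar+\mathcal R . \tag{4}$$

*The remainder.* If $\varepsilon\le\frac12$, then $\|a-r+Ar\|\le2\varepsilon^2\|r\|$. Expanding gives $|\mathcal R|\le C\varepsilon^2(\|r\|^2+\|b\|^2)$, and this bound has mean $O(B^2N\gamma)$ by (2).

If $\varepsilon>\frac12$, the same bound covers the four explicit terms on the right of (4), so it remains to control the left side. Training a batch $\mathcal B$ maps the error $w'-v$ to the orthogonal sum
$$(I-P_{\mathcal B})(w'-v)+X_{\mathcal B}(X_{\mathcal B}^\top X_{\mathcal B})^{-1}q_{\mathcal B},$$
where $P_{\mathcal B}$ projects onto the range of $X_{\mathcal B}$. Since $\lambda_{\min}(X_{\mathcal B}^\top X_{\mathcal B})\ge\lambda_{\min}(X^\top X)$, every schedule satisfies
$$\|w_t-v\|^2\le\|u\|^2+\|q\|^2\operatorname{tr}(X^\top X)^{-1}.$$
Each diagonal entry of $(X^\top X)^{-1}$ has law $1/\chi^2_{p-N+1}$, so this bound has $L^2$ norm $O(B^2N)$. By (2) and Cauchy–Schwarz, the left side of (4) contributes $O(B^2Np^{-3})$ on $\{\varepsilon>\frac12\}$. Hence $\mathbb E|\mathcal R|=O(B^2N\gamma)$.

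*Terms that do not involve the schedule.* We have $\mathbb E\|q\|^2=\sum_hn_hs_h$ and $\mathbb E\|b\|^2=N\|u\|^2$. For samples $i$ in block $h$ and $j$ in block $k$, Gaussian moments give
$$\mathbb E(r_iW_{ij}r_j)=(1+\mathbf 1_{i=j})\langle d_h,d_k\rangle/p. \tag{5}$$
So $\mathbb E\,r^\top Wr=O(B^2N\gamma)$.

*The term that involves the schedule.* Let $\kappa r$ be the vector with blocks $\kappa_hr_h$. The vector $Ar$ is a function of $(X^\top X,r)$, and $\mathbb E\|Ar\|^2=O(B^2N\gamma)$ by (2). Lemma A.2 and Cauchy–Schwarz give
$$\mathbb E\,q^\top Ar=\mathbb E\,(\kappa r)^\top Ar+O(B^2N\gamma).$$
By (5), the diagonal blocks of $A$ contribute $O(B^2N\gamma)$ to the expectation on the right. The other blocks contribute $p^{-1}\mathbb E\sum_{h\succeq k}\kappa_h\langle g_h,g_k\rangle$.

Taking expectations in (4) and dividing by $p$ proves the expansion. The bound on $\Gamma$ follows from Lemma A.3(a), since $\kappa_h\langle g_h,g_k\rangle=(\kappa_h\rho_h)\rho_kJ_{hk}$. ∎

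## C. Proof of Proposition 5.2

For $h\ne k$,
$$\kappa_h\,\mathbb E\langle g_h,g_k\rangle=\kappa_hn_hn_k\langle d_h,d_k\rangle=O(B^2n_hn_k). \tag{6}$$
This proves the claim for blind rules. For the cosine rule, we divide the pairs in $\Gamma$ into three groups.

*Pairs $(h,0)$.* The relation $h\succeq0$ always holds, so by (6) these pairs contribute $O(B^2N^2)$ to the expected sum.

*Pairs of memory blocks.* The event $h\succeq k$ is determined by whether $h\in S$ and whether $k\in S$. Its indicator is therefore a sum of at most four products $f_hf_k$, where $f_h\in\{0,1\}$ depends only on blocks $0$ and $h$. For a fixed unit vector $e$,
$$\mathbb E\langle g_h,e\rangle^2\le(m^2+2m)\rho_h^2 .$$
Hence $\|\mathbb E(f_hg_h\mid g_0)\|\le2m\rho_h$. The memory blocks are independent given $g_0$, so
$$\big|\mathbb E\,f_hf_k\langle g_h,g_k\rangle\big|\le4m^2\rho_h\rho_k. \tag{7}$$
These pairs also contribute $O(B^2N^2)$.

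*Pairs $(0,k)$.* Such a pair occurs exactly when $k\in S$. Apply (3) with a plane containing $d_0$ and $d_k$. For $h\in\{0,k\}$, let $a_h=\Pi\hat g_h$ and $y_h=(I-\Pi)\hat g_h$. The cosine $\Theta$ between $y_0$ and $y_k$ is independent of $(a_h,\|y_h\|,c_h)_{h\in\{0,k\}}$. Its density is $C_p(1-\theta^2)^{(p-5)/2}$, with $C_p=\sqrt{p/(2\pi)}\,(1+O(1/p))$. Thus, uniformly in $x$,
$$H(x):=\mathbb E\big(\sqrt p\,\Theta\,\mathbf 1_{\sqrt p\Theta\ge x}\big)=\frac{C_p\sqrt p}{p-3}\Big(1-\frac{x^2}p\Big)_+^{(p-3)/2}=\varphi(x)+O(1/p).$$
Put
$$\lambda=\frac{\|y_0\|\|y_k\|}{\sqrt p},\qquad\nu=\frac{\|\hat g_0\|\|\hat g_k\|}{\|y_0\|\|y_k\|}\ge1,\qquad\eta=\frac{\langle a_0,a_k\rangle}\lambda .$$
Then $\langle\hat g_0,\hat g_k\rangle=\lambda(\sqrt p\,\Theta+\eta)$, and $k\in S$ exactly when $\sqrt p\,\Theta\ge\nu\tau\sqrt p-\eta$. Both $\varphi'(x)$ and $x\varphi'(x)$ are bounded, so averaging over $\Theta$ gives
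$$\begin{aligned}\mathbb E_\Theta\big(\langle\hat g_0,\hat g_k\rangle\mathbf 1_{k\in S}\big)&=\lambda H(\nu\tau\sqrt p-\eta)+O(\lambda|\eta|)\\&=\sqrt p\,\varphi(\tau\sqrt p)+O\big(|\lambda-\sqrt p|+\lambda/p+\lambda|\eta|+\lambda(\nu-1)\big).\end{aligned}$$
The first two error terms have $L^2$ norm $O(1)$. By (3), the third has $L^2$ norm $O(\sqrt{nm})$. Since $\nu-1\le\frac12\sum_{h\in\{0,k\}}\|a_h\|^2/\|y_h\|^2$, the fourth has $L^2$ norm $O((n+m)/\sqrt p)=O(\sqrt{nm})$.

Multiplying by $\rho_0\rho_kc_0c_k$ and taking expectations,
$$\mathbb E\big(\langle g_0,g_k\rangle\mathbf 1_{k\in S}\big)=\rho_0\rho_k\big(\sqrt p\,\varphi(\tau\sqrt p)\mu_n\mu_m+O(nm)\big).$$
Multiply by $2\kappa_0/p^2$ and sum over $k$ to obtain the formula for $\Gamma$.

Finally, $\sqrt p\,\Theta$ is symmetric and has a bounded density. For $\tau=0$, this gives $|\mathbb P(k\in S)-\frac12|\le C\,\mathbb E|\eta|=O(\sqrt{nm/p})$. ∎

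## D. Proofs of Theorems 5.3 and 5.4

**Summing over rounds.** Theorem 5.1 with $v=0$ has $s_h=1$ by (1). For small $c_0$ it gives $\mathbb E\|w_t\|^2\le\mathbb E\|w_{t-1}\|^2+2\gamma$. (In round $1$ the theorem applies with $n$ in place of $N$.) Since $T\gamma\le1$,
$$\mathbb E\big(\|w_t\|+\|w_t\|^2\big)=O(\sqrt{T\gamma}). \tag{8}$$

Fix $v$ with $\|v\|\le1$, and let $\Gamma_t$ be the gain in round $t$. Then $\mathbb EB^2=O(1)$ in every round. Iterating Theorem 5.1 gives $\Gamma_j$ the weight $(1-\gamma)^{t-j}=1+O(T\gamma)$. Since $\mathbb E|\Gamma_j|=O(\gamma^{3/2})$ and $T\gamma\le\sqrt{T\gamma}$,
$$\mathbb E\|w_t-v\|^2=\ell_t(v)-\sum_{j=2}^t\mathbb E\Gamma_j+O(T^{3/2}\gamma^2), \tag{9}$$
where $\ell_t(v)$ does not depend on the rule. For a blind rule, the sum is absorbed in the error.

**Removing the dependence on $w$.** Put $b_h=\langle w^*_{(h)}-v,w^*_{(h)}\rangle+\sigma^2$. By (1), $|\rho_h-1|\le\|w\|$. The unit vectors $(d_h,\sigma)/\rho_h$ and $(w^*_{(h)},\sigma)$ are therefore within $2\|w\|$ of each other. Their inner products with $(w^*_{(h)}-v,\sigma)$, a vector of norm at most $2$, are $\kappa_h\rho_h$ and $b_h$. Hence
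$$|\rho_h-1|\le\|w\|,\qquad|\kappa_h\rho_h-b_h|\le4\|w\|,\qquad|b_h|\le2. \tag{10}$$

**Proof of Theorem 5.3.** Take $v=w_i^*$. Since the norms are equal, $b_0=\beta_{ti}$ in round $t$. We have $\Lambda_t=O(\gamma^{3/2})$, so Proposition 5.2, (8) and (10) give
$$\mathbb E\Gamma_t=\Lambda_t\beta_{ti}+O(\sqrt T\gamma^2)$$
for the cosine rule. Insert this into (9) at times $T$ and $i$, and average over $i$. ∎

**Proof of Theorem 5.4.** Take $v=\frac1T\sum_iw_i^*$. Then $b_h=\bar\beta_{(h)}$, and $G_T$ differs from $\mathbb E\|w_T-v\|^2$ by a constant independent of the rule. Consider four functions of the schedule:
$$\sum_{h\succeq k}\kappa_h\langle g_h,g_k\rangle,\qquad\sum_{h\succeq k}b_h\langle g_h,g_k\rangle,\qquad\sum_{h\succeq k}b_hJ_{hk},\qquad\sum_{h\succeq k}b_hJ'_{hk}. \tag{11}$$
By (10), the first three differ by at most $C(\|w\|+\|w\|^2)\,[J]$, simultaneously for all schedules. The last two differ by at most $2\,[J-J']$. By Lemma A.3 and (8), the largest difference among the four has expectation $O(p^2\sqrt T\gamma^2)$.

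Up to $O(\sqrt T\gamma^2)$, every rule thus has $\mathbb E\Gamma_t$ at most $2p^{-2}$ times the expected maximum of the fourth function. The maximizer of the second function attains this value up to the same error. The law of the fourth function does not depend on the past, so (9) completes the proof. ∎

## E. Proof of Corollary 5.5

For a symmetric matrix $D$,
$$\sum_{h\succeq k}D_{hk}=\sum_{h<k}D_{hk}+\sum_{h<k,\,h\sim k}D_{hk}. \tag{12}$$
For $D_{hk}=c_hc_kZ_{hk}$, the first sum on the right has mean zero. The expected maximum in Theorem 5.4 is therefore $\beta\,\mathbb E\max\mathcal H$, where $\mathcal H=\sum_{h<k,\,h\sim k}c_hc_kZ_{hk}$. Part 1 follows, because $\mathcal H=0$ when every batch is a single block.

**Part 2.** We use the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11), as in the classical bound for the Sherrington–Kirkpatrick ground state. It states that if every increment of one centered Gaussian process has variance at most that of the corresponding increment of another, then the first has no larger expected maximum.

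Condition on $(c_h)$, and put $\omega_h=c_h(\sum_{k\ne h}c_k^2)^{1/2}$. A pair of blocks that shares a batch under exactly one of the splits $S,S'$ contains an element of $S\triangle S'$. Hence
$$\mathbb E_Z\big(\mathcal H(S)-\mathcal H(S')\big)^2\le\sum_{h\in S\triangle S'}\omega_h^2 .$$
The right side is the increment variance of $\sum_{h\in S}\omega_hZ_h$, with independent standard Gaussians $Z_h$. That process has expected maximum $\sum_{h=1}^K\omega_h/\sqrt{2\pi}$. Since $\mathbb E\omega_h=\mu_m\mu_{N-m}$, we obtain the bound $U$.

For a general schedule we pass to two groups, a reduction familiar from correlation clustering (cf. Charikar & Wirth, 2004). Give the batch of block $0$ the sign $+1$ and every other batch an independent uniform sign. The resulting block signs $\epsilon_h$ satisfy $\mathbb E\epsilon_h\epsilon_k=\mathbf 1_{h\sim k}$, so
$$\max\mathcal H\le\max_{\epsilon:\,\epsilon_0=1}\sum_{h<k}\epsilon_h\epsilon_kc_hc_kZ_{hk}.$$
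Identify $\epsilon$ with $S=\{h\ge1:\epsilon_h=1\}$. The process on the right has increment variances at most $4\sum_{h\in S\triangle S'}\omega_h^2$. The same comparison gives $2U$.

**Part 3.** By Theorem 5.3, the advantage of the cosine rule is the expression for $U$ with $\mu_n$ in place of $\mu_{N-m_t}$. Now use $\mu_{N-m_t}\le\mu_N$, and note that $N-m_t=n$ when $K_t=1$.

**Part 4.** Let $I=\{0,\dots,\lfloor K/2\rfloor\}$. By (11), (12) and (6),
$$\mathbb E\Gamma_t=\frac{2\beta}{p^2}\,\mathbb E\sum_{h<k,\,h\sim k}\langle g_h,g_k\rangle+O(\sqrt T\gamma^2).$$
Pairs inside $I$ contribute $O(N^2)$ to the expected sum, as in (6). So do pairs outside $I$, by the argument for (7) with conditioning on all blocks in $I$. The remaining pairs sum to
$$\max_{S'\subseteq I^c}\ \sum_{h\in I,\,k\in S'}\langle g_h,g_k\rangle .$$
The seminorm $[\,\cdot\,]$ controls all such sums. As in (11), we may therefore replace $\langle g_h,g_k\rangle$ by $J'_{hk}$ at an expected cost of $O(p^2\sqrt T\gamma^2)$. The resulting expectation is
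$$\sqrt p\sum_{k\notin I}\mathbb E\,c_k\Big(\sum_{h\in I}c_hZ_{hk}\Big)_+=\sqrt{\frac p{2\pi}}\;\lceil K/2\rceil\,\mu_m\,\mu_{n+m\lfloor K/2\rfloor}.$$
For $a\le b$ and $z\sim\mathcal N(0,I_b)$, taking expectations in $\|z_{1:a}\|\ge\|z_{1:a}\|^2/\|z\|$ gives $\mu_a\ge(a/b)\mu_b$. Here $a=n+m\lfloor K/2\rfloor$ and $b=N-m$ satisfy $b/2\le a\le b$. Hence $\lceil K/2\rceil\mu_a\ge K\mu_{N-m}/4$, and (9) gives the claim. ∎

## F. Proof of Theorem 5.6

Take $v=\bar w$, so that $s_h=s$ for every block. Let $R_t=\mathbb E\|w_t-\bar w\|^2$. Theorem 5.1 shows that every $R_t$ is finite and that, for $t\ge2$,
$$R_t=\big(1-\gamma+O(\gamma^2)\big)R_{t-1}+\gamma s-\mathbb E\Gamma_t+O(s\gamma^2). \tag{13}$$
For a blind rule, Proposition 5.2 absorbs $\mathbb E\Gamma_t$ into the error terms. All limit points of $R_t$ are then $s+O(s\gamma)$. Without rehearsal, the same argument applies with $n/p$ in place of $\gamma$.

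For the cosine rule, put
$$e=w_{t-1}-\bar w,\qquad\zeta_h=\langle v_{(h)},e\rangle,\qquad\bar\rho^2=\|e\|^2+s.$$
Then $\rho_h^2=\bar\rho^2-2\zeta_h$, so $|\rho_h-\bar\rho|\le2|\zeta_h|/\bar\rho$. Also $\kappa_0\rho_0^2=s-\zeta_0$ and $|\kappa_0\rho_0|\le\sqrt s$. Therefore
$$\big|\kappa_0\rho_0\rho_h-(s-\zeta_0)\big|\le2\sqrt s\,\frac{|\zeta_h|+|\zeta_0|}{\bar\rho}.$$

The vector $v_t$ is independent of $e$. Hence $\mathbb E\zeta_0=0$ and $\mathbb E(|\zeta_0|/\bar\rho)\le\sqrt{V/p}$. For the memory blocks, let $\mathbf V$ be the matrix with columns $v_{(1)},\dots,v_{(K)}$. Cauchy–Schwarz gives
$$\frac1K\sum_{h=1}^K\frac{|\zeta_h|}{\bar\rho}\le\frac{\|\mathbf V\|}{\sqrt K}.$$
The columns are independent and uniform on a sphere, so $\mathbb E\|\mathbf V\|\le C\sqrt V(1+\sqrt{K/p})$ (Vershynin, 2018, Theorem 4.6.1). Since $K\le p$, Proposition 5.2 yields
$$\mathbb E\Gamma_t=\Lambda s\Big(1+O\big(\sqrt{V/(sK)}\big)\Big)+O\big(\gamma^2(R_{t-1}+s)\big).$$

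Insert this into (13). The recursion is a contraction and $\Lambda/\gamma=O(\sqrt\gamma)$. So $R_t$ is bounded, and all its limit points equal
$$s-s\,\frac\Lambda\gamma\Big(1+O\big(\sqrt{V/(sK)}\big)\Big)+O(s\gamma).$$

Finally, for each of these rules,
$$G_T=R_T+V-2\,\mathbb E\Big\langle w_T-\bar w,\ \frac1T\sum_{i=1}^Tv_i\Big\rangle .$$
The last term has absolute value at most $2\sqrt{R_TV/T}$, which tends to zero. ∎
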